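Claude

*Autonomous unpublished manuscript*

*Research Note*

# Shaping is Needed Exactly When the Star Number is Large

## Abstract

For an agent that keeps a table of Q-values, potential-based shaping is another way of initializing the table (Wiewiora, 2003). What shaping offers an agent with a restricted representation of state was left open. An ideal potential removes the need for long-range exploration, so the question amounts to asking which representations allow efficient exploration without one.

This note answers that question for representations that can express the advantages of every policy. We prove that the worst-case number of episodes needed without shaping is determined, up to a polynomial and a change of scale, by one combinatorial quantity: the *star number* of the representation around zero. With the ideal potential, this quantity plays no role. The star number is at most the eluder dimension and can be exponentially smaller. Our upper bound holds in stochastic environments and needs no Bellman completeness, no simulator and no representation of state values. Our lower bound holds even with a simulator and known transitions.

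## 1. Shaping with a Restricted Representation

Shaping guides a learner by supplementing its rewards. In an undiscounted task, the method of Ng, Harada, and Russell (1999) adds $\Phi(s')-\Phi(s)$ to the reward for moving from $s$ to $s'$, where the potential $\Phi$ is zero once the episode has ended. Wiewiora (2003) showed that a tabular learner gets the same effect by adding $\Phi$ to its initial Q-values. The savings that such advice brings in tabular tasks have been studied in detail (Koenig & Simmons, 1996; Golowich & Moitra, 2022; Gupta et al., 2022). Wiewiora also suggested that shaping might do more for an agent with a restricted representation, since the potential can be any function of the state.

Shaping subtracts $\Phi(s)$ from every Q-value at $s$. A potential can therefore supply the level of the Q-values in a state, but it leaves their differences alone. These differences, the *advantages*, are what we ask the representation to express.

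Several conditions are known to suffice for exploration with a restricted representation. Bounded eluder dimension (Russo & Van Roy, 2013) or bounded coverability is enough if the representation is closed under Bellman backups (Jin, Liu, & Miryoosefi, 2021; Xie et al., 2023). Coverability is also enough if the optimal values are represented and the learner can reset to earlier states (Mhammedi, Foster, & Rakhlin, 2024). When the Q-values of all policies are represented, there are guarantees for linear features (Weisz, György, & Szepesvári, 2023; Mhammedi, 2025), and for bounded eluder dimension with deterministic transitions (Ke, Zhang, & Wang, 2026). Characterizations have been developed for classes of models (Foster, Kakade, Qian, & Rakhlin, 2021) and classes of policies (Jia et al., 2023; see also arXiv:2612.24588). We give a necessary and sufficient condition for classes of advantage functions.

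We model the task as an episodic Markov Decision Process (MDP) whose countably many states are divided into layers $S_1,\dots,S_H$. An episode starts at a random state of $S_1$, visits one state $s_h$ in each layer, and takes actions $a_h\in\{0,\dots,A-1\}$. Rewards are bounded, and the return $G$ of an episode lies in $[0,1]$ under every policy. A policy $\pi$ assigns a distribution over actions to each state. Its expected return is $J(\pi)$, and the optimal expected return is $J^*$. We will use the identity

$$J(\pi)-J(\sigma)=\sum_{h=1}^H \mathbb E_\pi\big[Q^\sigma(s_h,a_h)-V^\sigma(s_h)\big], \tag{1}$$

which holds for any two policies, any bounded reward function and any starting point (Kakade & Langford, 2002). A learner *solves* an MDP if, with probability at least $0.9$, it returns a policy with $J(\pi)\ge J^*-\varepsilon$. Here $0<\varepsilon<1$.

We measure advantages against action 0:

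$$\mathrm{adv}^\pi(s,a)=Q^\pi(s,a)-Q^\pi(s,0).$$

The learner sees its rewards, the current layer, and an observation $x(s)\in X$ of the current state. A *representation* is a class $\mathcal F$ of functions $f:X\times\{0,\dots,A-1\}\to[-1,1]$ with $f(x,0)=0$. We write $f(s,a)$ for $f(x(s),a)$. The class *represents an MDP within $\eta$* if, for every policy $\pi$ and layer $h$, some $f\in\mathcal F$ satisfies $|f(s,a)-\mathrm{adv}^\pi(s,a)|\le\eta$ for all $s\in S_h$ and all $a$. Shaping does not affect this property.

## 2. New Results

Let $\|f(x)\|=\max_a|f(x,a)|$, which measures how much the choice of action matters at $x$ according to $f$. Given $f_1,\dots,f_k\in\mathcal F$ and $\alpha>0$, the *private set* of $f_i$ is

$$X_i=\{x:\ \|f_i(x)\|>\alpha,\ \text{ and }\ \|f_j(x)\|\le\alpha/k\ \text{ for all } j\ne i\}.$$

The functions form a *star of size $k$ and height $\alpha$* if every private set is nonempty. The *star number* $\mathfrak s(\alpha)$ is the largest size of a star of height $\alpha$. This adapts the star number of active learning (Hanneke & Yang, 2015) and its real-valued form (Foster, Rakhlin, Simchi-Levi, & Xu, 2021). Those definitions allow a star around any member of the class, while we count only stars around zero.

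We show that the star number is irrelevant under ideal shaping, that a large star makes unshaped learning slow, and that nothing else does. The first statement follows from the familiar observation that the potential $V^*$ makes the task myopic (Ng et al., 1999).

**Theorem 1** *Let $\mathcal F$ be finite. For some $T$ polynomial in $H$, $A$, $1/\varepsilon$ and $\log|\mathcal F|$, a learner whose rewards are shaped by $\Phi=V^*$ can solve, in $T$ episodes, every MDP that $\mathcal F$ represents within $1/T$.*

*Proof:* The reward collected before $s_h$, plus $V^*(s_h)$, is a conditional expected return and lies in $[0,1]$. A shaped reward is a difference of two such quantities, so it lies in $[-1,1]$. Its mean is $q(s,a)=Q^*(s,a)-V^*(s)$. Put $\tilde f(s,a)=f(s,a)-\max_b f(s,b)$. On each layer, some $\tilde f$ is within $2/T$ of $q$.

Build the policy one layer at a time. At layer $h$, follow the policy already built, take a uniformly random action, and fit $\tilde f$ to the shaped reward by least squares. By Hoeffding's inequality, polynomially many episodes give a mean squared distance from $q$ of at most $\varepsilon^2/(AH^2)$, except with probability $1/(10H)$. Act greedily with respect to the fitted function. The greedy action has $\tilde f=0$, so $\mathbb E[-q(s_h,a_h)]\le\varepsilon/H$. Summing over layers and using (1) gives the result. □

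Call $\mathcal F$ *scalable* if $bf\in\mathcal F$ whenever $f\in\mathcal F$ and $|b|\le1$. The next proof places the usual tree with one rewarding leaf (Krishnamurthy, Agarwal, & Langford, 2016; Du et al., 2020) inside an arbitrary star.

**Theorem 2** *Let $\mathcal F$ be scalable and contain a star of size $k$ and height $2\varepsilon$. A learner that solves, without shaping, every MDP represented within $1/k$ needs at least $0.9\min(k,2^H)-2$ episodes. This remains true if it knows the transitions and may start episodes in any state.*

*Proof:* Let $f_1,\dots,f_k$ be the star, and choose $x_i\in X_i$. Take a binary tree of depth $\ell=\min(H,\lfloor\log_2k\rfloor+1)$. It has $2^\ell\ge\min(k,2^H)$ leaves and at most $k$ nodes on each internal level. Give the nodes on each internal level distinct observations from $x_1,\dots,x_k$.

Let $w_i=\max_af_i(x_i,a)-\min_af_i(x_i,a)$, which exceeds $2\varepsilon$. At a node showing $x_i$, action $a$ leads to the right child with probability

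$$\frac{f_i(x_i,a)-\min_bf_i(x_i,b)}{w_i},$$

and to the left child otherwise. Entering one secret leaf pays $2\varepsilon$, and all other rewards are zero. Any layers after $\ell$ contain a single state. Each child can be reached with certainty by some action, so $J^*=2\varepsilon$.

Fix a policy and a layer $h\le\ell$. At the node on the path to the secret leaf, say with observation $x_i$, the advantage is $bf_i(x_i,\cdot)$. Here $b$ is the difference between the returns expected through the two children, divided by $w_i$, so $|b|\le1$. At the other nodes the advantage is zero and $|bf_i|\le1/k$. Later layers are represented by the zero function. Thus $\mathcal F$ represents the MDP within $1/k$.

Choose the secret leaf uniformly. Until the learner enters it, the learner behaves as it would in the tree with no reward. In that tree it enters at most $T$ leaves in $T$ episodes, and the policy it returns reaches at most two leaves with probability $1/2$ or more. It can succeed only if the secret leaf is among these. Hence $(T+2)/2^\ell\ge0.9$. □

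The main work is the converse. It needs to exclude only those stars that occur in the task at hand. A star of height $\alpha$ is *reachable* in an MDP if there is a layer $h$ such that, for each $i$, some policy has $x(s_h)\in X_i$ with probability greater than $\alpha$.

We define a learner $L$ that keeps a list of hypotheses and tries the policies of a random few. The difficulty is that the failure of one policy need not say anything about the other hypotheses. We therefore make each hypothesis answer for a further prediction: any artificial reward, placed where that hypothesis says actions matter, must have a representable effect. Without a large star, random hypotheses overlap enough that the failure of a few refutes a noticeable fraction of the rest.

Let $\mathcal F$ be finite with at least two members, and fix an integer $k\ge1$. The parameters of $L$ are

$$\alpha=\frac{\varepsilon}{40H^2},\qquad \kappa=\frac{2k}{\alpha},\qquad c=\lfloor 2H\log_2|\mathcal F|\rfloor+1,\qquad n=Hk(2c+1),$$

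$$\beta=\frac{\alpha^2}{4ck},\qquad \xi=\frac{\beta}{4A^2},\qquad m=\left\lceil\frac{4n^2H^2}{\xi}\right\rceil,\qquad \delta=\frac{\beta}{2mH+4},\qquad \eta=\frac{\delta}{6A\kappa}.$$

A *hypothesis* $f$ is a sequence of $H$ members of $\mathcal F$. We read it as a function of states by using its $h$-th member on layer $h$. Its policy $\pi_f$ takes the first action maximizing $f(s,\cdot)$ if the maximum exceeds $\alpha$, and takes action 0 otherwise. Define

$$\Delta_f(s)=f(s,\pi_f(s)),\qquad K(f)=\{s:\Delta_f(s)>0\},\qquad I(f)=\{s:\|f(s)\|>\alpha/k\}.$$

We have $\|f(s)\|>\alpha$ on $K(f)$, so $K(f)\subseteq I(f)$.

Let $\rho$ be the policy that always takes action 0. For a bounded function $R$ of the state, let $\partial R$ be the advantage function of $\rho$ when $R$ is used as the reward. By (1),

$$\mathbb E_\pi\sum_hR(s_h)-\mathbb E_\rho\sum_hR(s_h)=\sum_h\mathbb E_\pi\,\partial R(s_h,a_h). \tag{2}$$

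The *claimed value* and the *residual* of a hypothesis are

$$v(f)=J(\rho)+\mathbb E_\rho\sum_h\Delta_f(s_h),\qquad e_f=f-\mathrm{adv}^\rho-\partial\Delta_f .$$

Residuals that involve only advantages also appear in structural nested models (Robins, 2004). Applying (1) with $\sigma=\rho$ and (2) with $R=\Delta_f$ gives

$$v(f)-J(\pi_f)=\sum_h\mathbb E_{\pi_f}\,e_f(s_h,a_h). \tag{3}$$

We call $f$ *honest* if $v(f)-J(\pi_f)\le\varepsilon/4$.

The learner tests hypotheses with the following finite families. Let $\mathcal D=\{f-f':f,f'\in\mathcal F\}$. Let $\mathcal Z$ consist of the functions $\omega_0+\kappa(\omega_1+\dots+\omega_{mH})$ with every $\omega_i\in\mathcal D$. For a hypothesis $f$ and $\zeta\in\mathcal Z$, put

$$B(f,\zeta)=\{s:|\zeta(s,\pi_f(s))|>\alpha\}.$$

Since $\zeta(s,0)=0$, we have $B(f,\zeta)\subseteq K(f)$.

A *weight* is a function of one of the forms

$$w(s,a)=\operatorname{sign}\zeta(s,a),\qquad w(s,a)=\mathbf 1\{a=\pi_f(s),\ s\notin B(f,\zeta)\}.$$

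Taking $\zeta=0$ shows that $\mathbf 1\{a=\pi_f(s)\}$ is a weight.

A *probe* of a hypothesis $g$ is a function of the state that vanishes outside one layer, and on that layer equals one of the following:

- $\Delta_f$ times the indicator of $I(g)\setminus(I(g_1)\cup\dots\cup I(g_l))$, for any hypotheses $f,g_1,\dots,g_l$ with $0\le l<m$;
- the indicator of $I(g)\cap(B_1\cup\dots\cup B_l)$, where $0\le l\le c$ and each $B_i$ has the form $B(f,\zeta)$.

Every probe of $g$ takes values in $[0,1]$ and vanishes outside $I(g)$.

Write $\langle w,u\rangle_{\pi,h}=\mathbb E_\pi\sum_aw(s_h,a)u(s_h,a)$. A hypothesis $g$ is *$\delta$-consistent* with a set of policies if two conditions hold at every layer $h$:

- **(C1)** $|\langle w,e_g\rangle_{\pi,h}|\le\delta$ for all weights $w$ and all $\pi$ in the set.
- **(C2)** Each probe $R$ of $g$ has a *witness* $\omega\in\mathcal D$ such that $|\langle w,\partial R-\kappa\omega\rangle_{\pi,h}|\le\delta$ for all weights $w$ and all $\pi$ in the set.

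These quantities can be estimated from ordinary episodes. The *$h$-th trial* of $\pi$ follows $\pi$ before layer $h$, takes a uniformly random action at layer $h$, and takes action 0 afterwards. In this trial, put

$$M=A\Big(w(s_h,a_h)-\mathbf 1\{a_h=0\}\sum_bw(s_h,b)\Big).$$

Then $M\sum_{t>h}R(s_t)$ has mean $\langle w,\partial R\rangle_{\pi,h}$. Also $MG$ has mean $\langle w,\mathrm{adv}^\rho\rangle_{\pi,h}$. The earlier rewards drop out because $M$ has mean zero given the episode up to $s_h$. For a known function $u$, the quantity $\langle w,u\rangle_{\pi,h}$ is estimated by averaging directly.

The learner $L$ first runs $\rho$ to obtain an estimate $\hat v(f)$ of every $v(f)$ to within $\varepsilon/20$. It keeps a best policy and a score $b$, initially $\rho$ and $0$. A *candidate* is a hypothesis that has not been discarded and has $\hat v(f)>b+\varepsilon/2$. Each round has three steps.

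1. Draw $n$ candidates independently and uniformly.
2. Estimate the value of each of their policies to within $\varepsilon/20$. If the largest estimate exceeds $b$, update $b$ and the best policy.
3. Run the trials of these $n$ policies, and estimate every quantity in (C1) and (C2) to within $\delta/3$. Discard each hypothesis that, according to the estimates, is not $(2\delta/3)$-consistent with these policies.

The learner returns its best policy when no candidate remains, or after $\lceil4(n+m)(H\ln|\mathcal F|+8/\varepsilon+3)\rceil$ rounds.

**Theorem 3** *Suppose that $\mathcal F$ represents the MDP within $\eta$, and that no star of size $k$ and height $\alpha$ is reachable. Then $L$ solves the MDP. The number of episodes it uses and $1/\eta$ are bounded by a fixed polynomial in $k$, $H$, $A$, $1/\varepsilon$ and $\log|\mathcal F|$.*

The proof uses three lemmas, all under the assumptions of the theorem. The first shows that one good hypothesis passes every test. The ideas of taking a default action where actions hardly matter, and of simulating an artificial reward by a pair of policies, come from Weisz et al. (2023).

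**Lemma 1** *Some hypothesis $f^\circ$ has $v(f^\circ)\ge J^*-\varepsilon/10$ and is $(\delta/3)$-consistent with every set of policies.*

*Proof:* The advantages of a policy on a layer depend only on its actions in later layers. Working backwards, we can therefore choose $f^\circ$ so that its own policy $\pi^\circ=\pi_{f^\circ}$ satisfies $|f^\circ-\mathrm{adv}^{\pi^\circ}|\le\eta$ everywhere.

In each state, $\pi^\circ$ takes an action within $\alpha+2\eta$ of the best one for $Q^{\pi^\circ}$. By (1), $J(\pi^\circ)\ge J^*-H(\alpha+2\eta)$. Let $\Delta^\circ(s)=\mathrm{adv}^{\pi^\circ}(s,\pi^\circ(s))$, which is within $\eta$ of $\Delta_{f^\circ}(s)$. Applying (1) with $\pi=\rho$ and $\sigma=\pi^\circ$, first from the start of the episode and then from the successors of each state, gives

$$J(\pi^\circ)=J(\rho)+\mathbb E_\rho\sum_h\Delta^\circ(s_h),\qquad \mathrm{adv}^{\pi^\circ}=\mathrm{adv}^\rho+\partial\Delta^\circ .$$

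The first equation gives $v(f^\circ)\ge J^*-H(\alpha+3\eta)\ge J^*-\varepsilon/10$. The second gives $|e_{f^\circ}|\le2H\eta$. The quantities in (C1) are therefore at most $2AH\eta\le\delta/3$.

Now let $R$ be a probe of $f^\circ$ on layer $t$. Each $s\in S_t\cap I(f^\circ)$ has an action $a(s)$ whose advantage $u(s)=\mathrm{adv}^{\pi^\circ}(s,a(s))$ satisfies $|u(s)|>\alpha/k-\eta\ge1/\kappa$. Define two policies $\sigma^+$ and $\sigma^-$. Both follow $\rho$ before layer $t$ and $\pi^\circ$ after it. At a state of $S_t\cap I(f^\circ)$ with $\pm u(s)>0$, the policy $\sigma^\pm$ takes $a(s)$ with probability $R(s)/(\kappa|u(s)|)$. In all other cases on layer $t$ it takes action 0.

On layer $t$ we have $V^{\sigma^+}-V^{\sigma^-}=R/\kappa$. It follows that

$$\partial R=\kappa\big(\mathrm{adv}^{\sigma^+}-\mathrm{adv}^{\sigma^-}\big),$$

with both sides zero from layer $t$ onwards. On each layer, the right side is within $2\kappa\eta$ of $\kappa\omega$ for some $\omega\in\mathcal D$. The quantities in (C2) are therefore at most $2A\kappa\eta=\delta/3$. □

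The second lemma extracts a star from a collection of dishonest hypotheses that survive one another's tests.

**Lemma 2** *Let $f_1,\dots,f_n$ and $g_1,\dots,g_m$ be hypotheses. Write $\pi_j=\pi_{f_j}$ and $U_j=K(f_j)\setminus\bigcup_lI(g_l)$. The following conditions cannot all hold.*

*(a) No $f_j$ is honest.*

*(b) Each $f_j$ is $\delta$-consistent with $\{\pi_i:i\ne j\}$, and each $g_l$ is $\delta$-consistent with $\{\pi_1,\dots,\pi_n\}$.*

*(c) Every policy has $\Pr(s_h\in U_j)\le\alpha$, for all $h$ and $j$.*

*(d) For $i\ne j$, each trial of $\pi_i$ makes at most $\xi$ visits to $U_j$ in expectation.*

*Proof:* Suppose that they all hold. We first find, for each $j$, a subset of $K(f_j)$ that $\pi_j$ reaches and the other policies almost never do.

By (a) and (3), some layer $h=h(j)$ has

$$\mathbb E_{\pi_j}\,e_{f_j}(s_h,a_h)>\frac{\varepsilon}{4H}=10H\alpha. \tag{4}$$

Split $\Delta_{f_j}$ according to the layer of the state and the first set $I(g_l)$ that contains it. This writes $\Delta_{f_j}$ as a sum of $mH$ probes of the hypotheses $g_l$ and a remainder $R_j=\Delta_{f_j}\mathbf 1_{U_j}$. By (b), these probes have witnesses $\omega_1,\dots,\omega_{mH}$ at layer $h$, valid for all of $\pi_1,\dots,\pi_n$. Choose $f'\in\mathcal F$ within $\eta$ of $\mathrm{adv}^\rho$ on layer $h$. Using the $h$-th member of $f_j$, define

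$$\zeta_j=f_j-f'-\kappa(\omega_1+\dots+\omega_{mH})\in\mathcal Z,\qquad B_j=B(f_j,\zeta_j).$$

By the definition of the residual, every weight $w$ and every $i$ satisfy

$$\big|\langle w,\ e_{f_j}-\zeta_j+\partial R_j\rangle_{\pi_i,h}\big|\le A\eta+mH\delta\le(mH+1)\delta. \tag{5}$$

Consider $i\ne j$. Let $q(s,a)\ge0$ be the expected sum of $R_j$ over the later layers when $a$ is taken at $s$ and $\rho$ is followed afterwards. Then $\partial R_j(s,a)=q(s,a)-q(s,0)$, and (d) gives $\mathbb E_{\pi_i}\sum_aq(s_h,a)\le A\xi$. Hence $|\langle w,\partial R_j\rangle_{\pi_i,h}|\le2A^2\xi$ for every weight. Use (5) with $w=\operatorname{sign}\zeta_j$, together with (C1) for $f_j$, to obtain

$$\mathbb E_{\pi_i}\sum_a|\zeta_j(s_h,a)|\le(mH+2)\delta+2A^2\xi=\beta .$$

Markov's inequality now gives

$$\Pr\nolimits_{\pi_i}(s_h\in B_j)\le\frac\beta\alpha=\frac{\alpha}{4ck}\qquad(i\ne j). \tag{6}$$

Next consider $i=j$, with $w=\mathbf 1\{a=\pi_j(s),\ s\notin B_j\}$. By the definition of $B_j$, we have $|\langle w,\zeta_j\rangle_{\pi_j,h}|\le\alpha$. The quantity $\langle w,\partial R_j\rangle_{\pi_j,h}$ is the difference between the expected sums of $R_j$ under two policies. Both follow $\pi_j$ before layer $h$ and $\rho$ from then on, except that the first also follows $\pi_j$ on $S_h\setminus B_j$. By (c), each expected sum lies in $[0,H\alpha]$. Thus (5) gives

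$$\mathbb E_{\pi_j}\big[e_{f_j}(s_h,a_h)\mathbf 1\{s_h\notin B_j\}\big]\le\alpha+H\alpha+(mH+1)\delta\le3H\alpha .$$

Also $|e_{f_j}|\le1+2+(H-1)\le3H$. Comparing with (4), we find

$$\Pr\nolimits_{\pi_j}(s_h\in B_j)>2\alpha. \tag{7}$$

Some $k(2c+1)$ of the indices share the same layer $h$. Keep only these, and let $P_i$ be the distribution of $s_h$ under $\pi_i$. For $l\ne j$, say that $l$ *touches* $j$ if $P_j(B_j\cap I(f_l))>\alpha/k$. We claim that no index touches more than $c$ others.

Suppose that $l$ touches distinct indices $j_0,j_1,\dots,j_c$. For each subset $Y$ of $\{j_1,\dots,j_c\}$, let

$$E_Y=S_h\cap I(f_l)\cap\bigcup_{j\in Y}B_j .$$

The indicator of $E_Y$ is a probe of $f_l$, so it has a witness at each layer. There are at most $|\mathcal F|^{2H}<2^c$ sequences of witnesses. Two different subsets $Y$ and $Y'$ therefore have the same sequence. Apply (2) to both probes, and use (C2) with the weight $\mathbf 1\{a=\pi_i(s)\}$. The witnesses cancel, leaving

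$$\big|P_i(E_Y)-P_i(E_{Y'})-z\big|\le2H\delta\qquad(i\ne l),$$

where $z=\Pr_\rho(s_h\in E_Y)-\Pr_\rho(s_h\in E_{Y'})$ does not depend on $i$.

Exchanging $Y$ and $Y'$ if necessary, choose $j\in Y\setminus Y'$. By (6),

$$P_j(E_Y)-P_j(E_{Y'})>\frac\alpha k-\frac{\alpha}{4k},\qquad P_{j_0}(E_Y)-P_{j_0}(E_{Y'})\le\frac{\alpha}{4k}.$$

This forces $4H\delta>\alpha/(2k)$, whereas $4H\delta\le2\beta\le\alpha/(2k)$. The claim follows.

Join two indices when either touches the other. Every subgraph has average degree at most $2c$, so the graph can be colored with $2c+1$ colors. Hence there are $k$ indices none of which touches another. With $j$ and $l$ ranging over these indices, (7) gives

$$P_j\Big(B_j\setminus\bigcup_{l\ne j}I(f_l)\Big)>2\alpha-(k-1)\frac\alpha k>\alpha .$$

The states in this set have $\|f_j(s)\|>\alpha$, and $\|f_l(s)\|\le\alpha/k$ for $l\ne j$. The $h$-th members of these $k$ hypotheses thus form a reachable star of height $\alpha$, contrary to assumption. □

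The third lemma shows by symmetry that (c) and (d) usually hold for random hypotheses. Conditions (a) and (b) must then often fail.

**Lemma 3** *Let $f_1,\dots,f_n,g$ be drawn independently from any one distribution over hypotheses. Then*

$$\Pr(f_1\text{ is honest})+\Pr\big(g\text{ is not }\delta\text{-consistent with }\{\pi_{f_1},\dots,\pi_{f_n}\}\big)\ge\frac1{2(n+m)} .$$

*Proof:* Draw $g_1,\dots,g_m$ independently from the same distribution. Fix $j$, and consider the $m+1$ exchangeable hypotheses $f_j,g_1,\dots,g_m$. Assign to each one the part of its set $K(\cdot)$ that lies outside the sets $I(\cdot)$ of the other $m$. The set assigned to $f_j$ is $U_j$. The assigned sets are disjoint, because $K(f)\subseteq I(f)$.

At any one layer, fewer than $k$ of the assigned sets can be reached by some policy with probability greater than $\alpha$. Otherwise there would be a reachable star of size $k$. By exchangeability, (c) fails for $j$ with probability at most $Hk/(m+1)$.

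For $i\ne j$, the policy $\pi_i$ is independent of these $m+1$ hypotheses. Each of its trials makes at most $H$ visits to the assigned sets in total. By exchangeability and Markov's inequality, a given trial violates (d) with probability at most $H/((m+1)\xi)$.

The probability that (c) or (d) fails is therefore at most

$$\frac{nHk}{m+1}+\frac{n^2H^2}{(m+1)\xi}\le\frac12 .$$

By Lemma 2, (a) or (b) fails with probability at least $1/2$. Let $p$ and $p'$ be the two probabilities in the statement. A hypothesis that is inconsistent with $n-1$ policies remains so when another is added, so each of the $n+m$ requirements in (b) fails with probability at most $p'$. Hence $np+(n+m)p'\ge1/2$. □

*Proof of Theorem 3:* Each weight or probe is specified by $O(cmH)$ members of $\mathcal F$ and at most one layer. The variables averaged by $L$ are $O(A^2H+A\kappa)$ in absolute value. By Hoeffding's inequality and a union bound, polynomially many fresh episodes per round make all estimates accurate, except with probability $1/20$. The number of rounds and $1/\eta$ are also polynomial.

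We track the number of candidates, as in the halving algorithm (Littlestone, 1988). Let $W$ be this number multiplied by $2^{-8b/\varepsilon}$. Consider a round in which all estimates so far, including its own, are accurate. Every candidate that is not $\delta$-consistent with the drawn policies is discarded. Let $\varphi$ be the fraction of such candidates. Let $\chi$ be 1 if the first hypothesis drawn is honest, and 0 otherwise. If it is honest, the estimated value of its policy exceeds

$$b+\frac\varepsilon2-\frac\varepsilon4-\frac\varepsilon{10}>b+\frac\varepsilon8 .$$

The round therefore multiplies $W$ by at most $(1-\varphi)2^{-\chi}\le1-(\varphi+\chi)/2$. By Lemma 3, the last expression has conditional mean at most $1-1/(4(n+m))$.

Regard $W$ as zero once any estimate is inaccurate. Initially $W\le|\mathcal F|^H$, so its mean after the last permitted round is at most $e^{-8/\varepsilon-3}$. A nonzero $W$ is at least $2^{-8/\varepsilon}$. By Markov's inequality, the probability that all estimates are accurate and a candidate remains is at most $e^{-3}<1/20$.

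With probability at least $0.9$, then, all estimates are accurate and no candidate remains. The hypothesis $f^\circ$ of Lemma 1 has not been discarded, so $\hat v(f^\circ)\le b+\varepsilon/2$. The returned policy has value at least

$$b-\frac{\varepsilon}{20}\ \ge\ v(f^\circ)-\frac\varepsilon2-\frac\varepsilon{10}\ \ge\ J^*-\varepsilon .\qquad\square$$

We now combine the bounds for classes that may be infinite. Say that $\mathcal F$ has *dimension* $d$ if, for every $\eta\in(0,1)$, some subset with at most $(3/\eta)^d$ members approximates every member uniformly within $\eta$. Let $T(\varepsilon)$ be the least $T$ such that some learner, using $T$ episodes and no shaping, solves every MDP of horizon $H$ that $\mathcal F$ represents within $1/T$.

**Theorem 4** *Every scalable class of dimension $d$ satisfies*

$$0.9\min\big(\mathfrak s(2\varepsilon),\,2^H\big)-2\ \le\ T(\varepsilon)\ \le\ \mathrm{poly}\Big(\mathfrak s\Big(\frac{\varepsilon}{40H^2}\Big),\,d,\,H,\,A,\,\frac1\varepsilon\Big).$$

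*For any family of such classes, the following are equivalent.*

*(i) $\mathfrak s(\alpha)$ is bounded by a polynomial in $d$, $A$ and $1/\alpha$.*

*(ii) $T(\varepsilon)$ is bounded by a polynomial in $d$, $H$, $A$ and $1/\varepsilon$.*

*(iii) Statement (ii) holds for learners that know the transitions and may start episodes in any state.*

*Proof:* Let $k=\mathfrak s(2\varepsilon)$. The lower bound is immediate if $T(\varepsilon)\ge k$. Otherwise the learner must solve every MDP represented within $1/k$, and Theorem 2 applies.

For the upper bound, take a subset that approximates $\mathcal F$ within $1/T$. It represents the MDP within $2/T$, the logarithm of its size is at most $d\log(3T)$, and its stars are stars of $\mathcal F$. Apply Theorem 3 with $k=\mathfrak s(\varepsilon/(40H^2))+1$. This requires $T$ to exceed a polynomial in $k$, $H$, $A$, $1/\varepsilon$ and $d\log(3T)$, and some polynomially bounded $T$ does so.

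The upper bound shows that (i) implies (ii), and (ii) clearly implies (iii). Given (iii), apply Theorem 2 in the same way, with $\varepsilon=\alpha/2$ and the least $H\ge1$ for which $2^H\ge\mathfrak s(\alpha)$. This bounds $\mathfrak s(\alpha)$ by a polynomial in $d$, $A$, $1/\alpha$ and its own logarithm, which gives (i). □

## 3. Shaping and the Choice of Representation

Applied to the same finite subset, Theorem 1 gives a polynomial bound under ideal shaping for every class. Thus, in the worst case and over long enough horizons, shaping saves more than a polynomial amount of experience exactly when the star number is more than polynomial. The star number depends only on where functions are nearly zero and where they are large, so it is often easy to find.

**Linear features.** Suppose that $f(x,a)=\langle\theta,\phi(x,a)\rangle$ with $p$ features. Given a star, choose $x_i\in X_i$ and $a_i$ with $|f_i(x_i,a_i)|>\alpha$. The matrix $(f_j(x_i,a_i))$ is strictly diagonally dominant and has rank at most $p$. Hence $\mathfrak s(\alpha)\le p$.

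Now multiply each linear function by an unknown factor $g(x,a)\in[1/2,1]$. The same argument, applied to half of the star, gives $\mathfrak s(\alpha)\le2p$. The factors may come from any class of polynomial dimension, and shaping is still unnecessary.

**A single unit.** Take two actions, let $x$ and $\theta$ be unit vectors in $\mathbb R^p$, and let $f(x,1)=b\max(0,\langle\theta,x\rangle-1/2)$ with $|b|\le1$. There are $e^{\Omega(p)}$ unit vectors with pairwise inner products at most $1/2$, and they give a star of any height below $1/2$. For this class, shaping brings an exponential saving. If the rectifier has slope $1/2$ on its negative side, the previous example applies and the exponential saving disappears.

**Earlier conditions.** The points $(x_i,a_i)$ of a star form an eluder sequence, so $\mathfrak s(\alpha)$ is at most the eluder dimension at scale $\alpha$. An MDP has coverability $C$ if, on each layer, the state distribution of every policy is at most $C$ times one fixed distribution. Private sets are disjoint, so every reachable star then has size below $C/\alpha$. Theorem 3 applies under either condition.

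It also applies when both fail. Thresholds are a standard way to separate star number from eluder dimension (Li et al., 2022). Let $X=\{1,\dots,2^H\}$ and $f(x,1)=b\,\mathbf 1\{x\le\theta\}$. This class has dimension $O(H)$, eluder dimension at least $2^H$, and star number 1. It represents every deterministic binary tree with one rewarding leaf in which the node on the rewarding path has a smaller label than the others in its layer. These trees have coverability $2^{H-1}$.

The assumption that all policies are represented cannot be reduced to the optimal policy alone. Weisz, Szepesvári, and György (2022) prove a superpolynomial lower bound, with polynomially many actions, when only the optimal Q-values are linear. The star number is small in that case.

## 4. Conclusion

For representations that express the advantages of every policy, the star number decides whether efficient exploration is possible without shaping. If it is large, the representation can hide a single rewarding path among many, and an ideal potential reveals that path. If it is small, a learner that sees only its observations and the return of each episode needs polynomial experience, whatever the dynamics and the state values may be. In the worst case, simulators and known transitions do not change this division.

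These results concern experience and do not bound computation, since $L$ enumerates its hypotheses. The polynomial in Theorem 3 has high degree, and the two sides of Theorem 4 measure stars at heights that differ by a factor of order $H^2$. The sharp rate remains open, as does the saving offered by a potential that is far from ideal.

## References

Du, S. S., Kakade, S. M., Wang, R., & Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? In *International Conference on Learning Representations*.

Foster, D. J., Kakade, S. M., Qian, J., & Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

Foster, D. J., Rakhlin, A., Simchi-Levi, D., & Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *Conference on Learning Theory*.

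Golowich, N., & Moitra, A. (2022). Can Q-learning be improved with advice? In *Conference on Learning Theory*.

Gupta, A., Pacchiano, A., Zhai, Y., Kakade, S. M., & Levine, S. (2022). Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity. In *Advances in Neural Information Processing Systems 35*.

Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, *16*, 3487–3602.

Jia, Z., Li, G., Rakhlin, A., Sekhari, A., & Srebro, N. (2023). When is agnostic reinforcement learning statistically tractable? In *Advances in Neural Information Processing Systems 36*.

Jin, C., Liu, Q., & Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. In *Advances in Neural Information Processing Systems 34*.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*.

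Ke, Y., Zhang, Z., & Wang, R. (2026). Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.

Koenig, S., & Simmons, R. (1996). The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning*, *22*, 227–250.

Krishnamurthy, A., Agarwal, A., & Langford, J. (2016). PAC reinforcement learning with rich observations. In *Advances in Neural Information Processing Systems 29*.

Li, G., Kamath, P., Foster, D. J., & Srebro, N. (2022). Understanding the eluder dimension. In *Advances in Neural Information Processing Systems 35*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*, 285–318.

Mhammedi, Z. (2025). Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. In *Conference on Learning Theory*.

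Mhammedi, Z., Foster, D. J., & Rakhlin, A. (2024). The power of resets in online reinforcement learning. In *Advances in Neural Information Processing Systems 37*.

Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In *International Conference on Machine Learning*, pp. 278–287.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*. Springer.

Russo, D., & Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems 26*.

Weisz, G., György, A., & Szepesvári, C. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. In *Advances in Neural Information Processing Systems 36*.

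Weisz, G., Szepesvári, C., & György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *Algorithmic Learning Theory*.

*When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity* (2026). arXiv:2612.24588.

Wiewiora, E. (2003). Potential-based shaping and Q-value initialization are equivalent. *Journal of Artificial Intelligence Research*, *19*, 205–208.

Xie, T., Foster, D. J., Bai, Y., Jiang, N., & Kakade, S. M. (2023). The role of coverage in online reinforcement learning. In *International Conference on Learning Representations*.
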